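# Projection Bias without Subsidies: Extraction Thresholds, a Square-Root Premium, and the Value of a Bid Message

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Lu and Zhang (2026) show that a seller can approach the entire surplus whenever each buyer puts some probability $\alpha>0$ on a rival sharing her value. Their rule may pay bidders. We ask how much any sealed-bid mechanism can earn when prices lie between zero and value, and how many bid messages it needs.

**Methodology/results:** We study one object and $m$ buyers at the seller's preferred subjective equilibrium. Values are i.i.d. with a positive continuous density on a bounded interval away from zero. Under projection, full extraction is possible exactly when an explicit index $\kappa(\alpha,m)$ reaches a threshold set by the value distribution. The share of surplus guaranteed across distributions is exactly $\min\{\kappa,1\}$. The remaining results assume a Lipschitz density, a strictly increasing virtual value, and an interior reserve. As $\alpha\to0$, the premium over Myerson revenue is asymptotic to an explicit multiple of $\sqrt\alpha$. The best belief contamination of weight $\alpha$ raises that multiple by exactly $\sqrt2$. With $n$ messages per buyer and $\alpha^{-1/3}\ll n\ll\alpha^{-1/2}$, the projection premium is asymptotic to $m(m-1)\rho\,n\alpha$, where $\rho$ is the one-buyer monopoly revenue. Staggered, buyer-specific bands attain this premium. Common bands attain asymptotically at most half of it.

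**Managerial implications:** A ban on subsidies costs nothing under strong projection and removes most of the opportunity under weak projection. In the weak case, an interface needs order $\alpha^{-1/3}$ messages to match a reserve-optimized second-price auction.

**Keywords:** auctions; subjective beliefs; taste projection; limited liability; bounded communication

## 1. Introduction

A buyer who overestimates the chance that rivals resemble her will overvalue a discount paid when their bids match hers. Lu and Zhang (2026) turn this observation into a theory of payment design. In their projection model, buyers report bands, and the seller concedes rent only when all reports coincide. As the bands shrink, revenue approaches the first best for every positive projection intensity (their Proposition 3).

The discount that supports this limit can exceed the price. For a seller who cannot pay bidders, they show that the all-match discount is exhausted before rent is placed elsewhere (their Proposition 4). They do not determine the resulting revenue, and they list unrestricted transfers among the requirements of the limit. They also fix the allocation and give all buyers the same bands. This leaves open how far their results can be pushed by a better mechanism.

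The difficulty is that the cap acts on all deviations together. Without subsidies, the most a seller can offer in an overweighted state is the object for free. That offer buys a bounded amount of slack in each incentive constraint, but the slack accumulates along chains of deviations. With finitely many messages, matches also have positive objective probability, so giving the object away has a real cost.

We optimize over all one-round mechanisms and all subjective equilibria, including asymmetric and mixed ones. Our contribution has three parts.

*First, we find the exact boundary of full extraction under projection.* Subsidies are unnecessary if and only if an index $\kappa$ of intensity and market size reaches an explicit threshold. When $\kappa\ge1$, the refinement limit survives with the original band allocation. This covers the base case of Lu and Zhang, four buyers and $\alpha=1/2$.

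*Second, we price weak bias.* For regular distributions, the premium is of order $\sqrt\alpha$, and we determine its constant. We also determine the largest constant over all beliefs that mix the true distribution with an arbitrary type-dependent law of weight $\alpha$.

*Third, we price a message.* For regular distributions, we bound the revenue of every mechanism with $n$ messages per buyer. A construction matches the bound's leading constant when $\alpha^{-1/3}\ll n\ll\alpha^{-1/2}$. It needs no atom: it works whenever the excess belief lies within $o(\sqrt\alpha)$ of the buyer's value. Under projection, it earns asymptotically at least twice the premium of any design with common bands.

### 1.1. Related Literature and Positioning

Our benchmark is the optimal auction of Myerson (1981). Crémer and McLean (1988) extract surplus through transfers that depend on rivals' reports. Robert (1991) and Demougin and Garvie (1991) show that liability limits obstruct such schemes under a common prior. Taste projection in auctions is studied by Gagnon-Bartsch, Pagnozzi, and Rosato (2021). We take the projection kernel, the equilibrium concept, and the matching discount from Lu and Zhang (2026). Our band rule in Theorem 1(iii) adapts their recursion.

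Our upper bounds pass through approximate incentive compatibility. A rounding argument attributed to Nisan bounds the gain from an incentive slack $\epsilon$ by $O(\sqrt\epsilon)$ (Balcan et al. 2005, Daskalakis and Weinberg 2012), so a square-root ceiling is to be expected. For one buyer and a locally quadratic revenue curve, Balseiro, Besbes, and Castro (2024) obtain order $\epsilon^{2/3}$ up to logarithms. We borrow their idea of summing constraints along a path of nonlocal deviations. Conitzer et al. (2021) give a bound linear in the number of types. In those papers the slack is assumed. Here buyers optimize exactly, and the mechanism must create the slack with a single object. That requirement determines our constants. Defining rents by chains follows Rochet (1987).

Blumrosen, Nisan, and Segal (2007) show that $n$ messages cost a rational seller order $n^{-2}$, and that interleaved thresholds reduce this loss. We use their interleaving for a different purpose, to increase the belief premium. Combined with clustered thresholds, it attains the upper bound for every number of buyers.

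**Roadmap.** Section 2 presents the model and two lemmas. Sections 3–5 treat full extraction, weak bias, and finite interfaces. Section 6 concludes. All proofs are in the appendix.

**Notation.** We write $x\sim y$ for $x/y\to1$ and $x\ll y$ for $x/y\to0$. Constants in $O(\cdot)$ depend only on the value distribution and $m$, unless stated otherwise.

## 2. Environment, Equilibrium, and the Incentive Allowance

A seller offers one object to $m\ge2$ risk-neutral buyers. Values $S_1,\dots,S_m$ are independent draws from $G$ on $[a,b)$, where $0<a<b<\infty$. The density $g$ is positive and continuous on $[a,b]$. Efficient surplus is $W=\mathsf E\max_iS_i$.

**Beliefs.** A buyer with value $s$ regards rivals' values as independent draws from
$$(1-\alpha)G+\alpha H_s,\qquad \alpha\in(0,1),$$
where $H$ is a Markov kernel known to the seller. *Projection* is the case $H_s=\delta_s$. A kernel has *radius* $\theta$ if each $H_s$ is supported on $[s-\theta,s+\theta]$. Put $\omega=\alpha/(1-\alpha)$ and
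$$\kappa=\sum_{k=1}^{m-1}\binom{m-1}{k}\frac{\omega^k}{k+1}=\frac{(1+\omega)^m-1}{m\omega}-1,\qquad \bar\kappa=(1+\omega)^{m-1}-1.$$
As $\alpha\to0$, $\kappa\sim(m-1)\alpha/2$ and $\bar\kappa\sim(m-1)\alpha$.

**Designs.** Buyers simultaneously send messages. The mechanism maps them to winning probabilities $p_i$, with $\sum_ip_i\le1$, and expected payments $x_i$. A *design* is a measurable mechanism together with independent, possibly mixed strategies that satisfy two conditions.

1. *Subjective equilibrium.* Every type of every buyer best responds to her rivals' actual strategies under her own beliefs about their values.
2. *Participation without subsidies.* If type $s$ of buyer $i$ uses a message, then $0\le x_i\le sp_i$ at that message against every profile of rival messages.

Revenue is evaluated under $G$. Let $R^H(\alpha)$ be its supremum over designs, and $R_n^H(\alpha)$ the supremum with at most $n$ messages per buyer. We omit $H$ under projection.

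**Scaled payoffs.** Divide a buyer's belief about the rival profile by $(1-\alpha)^{m-1}$. The result is a sum over subsets $A$ of rivals, with weights $\omega^{|A|}$. Rivals in $A$, whom we call *projected*, are drawn from $H_s$, and the others from $G$. The term $A=\varnothing$ is the objective law. Hence the scaled payoff from message $t$ is
$$sP_{it}-X_{it}+C_i(s,t).\tag{1}$$
Here $P_{it}$ and $X_{it}$ are the objective interim winning probability and payment. The term $C_i$ collects the nonempty sets $A$, whose total weight is $\bar\kappa$.

Let $P(s)$ and $U(s)\ge0$ be type $s$'s objective winning probability and utility, averaged over buyers. Revenue equals $m\int(sP-U)g$.

**Lemma 1 (Incentive allowance).** *Every design satisfies*
$$U(s)\ge U(v)+(s-v)P(v)-Ks\qquad\text{for all }v<s,\tag{2}$$
*with $K=\bar\kappa$. Under projection, it satisfies (2) with $K=\kappa$.*

The projection allowance is smaller because buyers with the same value expect to meet one another and must share one object. Both allowances can be used in full.

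**Lemma 2 (Exact implementation).** *Suppose either $H_s=\delta_s$ and $K=\kappa$, or $H_s=\delta_{(s+b)/2}$ and $K=\bar\kappa$. Fix $r_0\in[a,b)$ and $\pi\in(0,1]$. Let $P(s)=\pi G(s)^{m-1}\mathbf 1(s\ge r_0)$. Set $U=0$ below $r_0$, and otherwise*
$$U(s)=\sup_{\substack{J\ge0\\ r_0\le v_0<\dots<v_J=s}}\ \sum_{j=1}^J\bigl[(v_j-v_{j-1})P(v_{j-1})-Kv_j\bigr].\tag{3}$$
*Some truthful direct design has these functions $P$ and $U$.*

The mechanism gives the object away when reports match as the buyer expects. Otherwise it charges a mixture of the first and second prices.

## 3. Full Extraction with Nonnegative Payments

Define
$$\kappa^*(G)=\max_{v\in[a,b]}\Bigl(1-\frac vb\Bigr)G(v)^{m-1}<1.$$
This is the largest gain, relative to her value, that the highest type could obtain by shading against rivals who bid their values in a first-price auction.

**Theorem 1 (Extraction threshold).** *Suppose beliefs are given by projection.*

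*(i) $R(\alpha)=W$ if and only if $\kappa\ge\kappa^*(G)$. In that case a design attains $W$.*

*(ii) The infimum of $R(\alpha)/W$ over all distributions allowed in Section 2 is $\min\{\kappa,1\}$.*

*(iii) Suppose $\kappa\ge1$. Take any common partition into intervals whose maximum width $\delta$ is sufficiently small, given $G$, $m$, and $\alpha$. Some design with truthful band reports and a uniform lottery within the highest reported band earns at least $W-\bigl[1+b\binom m2\max g\bigr]\delta$.*

With two buyers, $\kappa\ge1$ means $\alpha\ge2/3$. With four buyers, $\alpha\ge1/3$ suffices, and $\alpha=1/2$ gives $\kappa=11/4$. In that base case, the recursion of Lu and Zhang first calls for a subsidy at 61 bands. Part (iii) shows that their limit is nevertheless reachable without one. It is enough to pay the discount whenever *at least one* rival shares the winning band.

Below the threshold, no change of allocation, message space, or equilibrium restores the limit.

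## 4. The Value of Weak Belief Disagreement

From here on we impose the following condition.

**(R)** The density $g$ is Lipschitz, the virtual value $\psi(s)=s-(1-G(s))/g(s)$ is strictly increasing, and $\psi(a)<0$.

Let $r\in(a,b)$ solve $\psi(r)=0$. A second-price auction with reserve $r$ earns
$$R^M=\mathsf E\max\{0,\psi(S_1),\dots,\psi(S_m)\}$$
under any beliefs. We measure the *premium* relative to $R^M$. Write $f=(G^{m-1})'$ and
$$\Gamma=m\int_r^b(1-G(s))\sqrt{2sf(s)}\,ds.$$

**Theorem 2 (Square-root premium).** *Assume (R), and let $\alpha\to0$.*

*(i) Under projection, $R(\alpha)-R^M\sim\Gamma\sqrt{(m-1)\alpha/2}$.*

*(ii) Over all kernels, $\sup_HR^H(\alpha)-R^M\sim\Gamma\sqrt{(m-1)\alpha}$. The kernel $H_s=\delta_{(s+b)/2}$ attains this expansion.*

With subsidies, optimal revenue jumps from $R^M$ to $W$ as soon as $\alpha$ is positive. Without them, the jump becomes a square root.

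The constant reflects a tradeoff in the length $\ell$ of a deviation. Each link in a chain of deviations receives the allowance $Ks$, which saves the seller $Ks/\ell$ per unit of value. A long link instead overlooks the growth of the winning probability, which saves $\ell f(s)/2$. The binding chain minimizes the sum, giving $\sqrt{2Ksf(s)}$.

Part (ii) limits what another behavioral model in this class can offer. The extremal buyer expects a rival *above* her. That rival does not expect to meet her, so the seller can promise her the whole object.

## 5. The Value of a Bid Message

Let $\rho=r(1-G(r))=\max_ss(1-G(s))$ and $\mu=\mathsf ES_1$. A design has *common bands* if all buyers use the same partition into intervals and report the interval containing their value. Its outcome rule is otherwise unrestricted.

**Theorem 3 (Message bound and staggered bands).** *Assume (R).*

*(i) There is $c_0=c_0(G,m)>0$ such that, for all $H$, $\alpha$, and $n$,*
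$$R_n^H(\alpha)\le R^M+m\bar\kappa\bigl[(n-1)\rho+\mu\bigr]-\frac{c_0}{n^2}.\tag{4}$$

*(ii) Under projection, designs with at most $n$ common bands satisfy (4) with $\kappa$ in place of $\bar\kappa$.*

*(iii) Let $\alpha\to0$ with $\alpha^{-1/3}\ll n\ll\alpha^{-1/2}$. Let $H$, which may vary with $\alpha$, have radius $\theta=o(\sqrt\alpha)$. Then*
$$R_n^H(\alpha)-R^M\sim m(m-1)\rho\,n\alpha.$$
*Designs with pure strategies and buyer-specific interval bands attain this expansion.*

Each threshold lets the seller collect one allowance from every type above it. A threshold at $s$ is therefore worth at most $\bar\kappa s(1-G(s))$, which peaks at the monopoly price. The construction places almost all thresholds just above that price.

Staggering supplies the factor of two. The allowance is needed by the type at the *bottom* of a band. With common bands, buyers reach the bottoms of their bands together and must share the object. With staggered bands they reach them at different values, so each can be promised all of it.

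**Corollary 1 (Break-even and saturation).** *Assume (R), and fix a family of kernels of radius $o(\sqrt\alpha)$, such as projection. There are constants $c,C>0$, which may depend on the family, such that for all small $\alpha$:*

*(i) If $n\le c\alpha^{-1/3}$, then $R_n^H(\alpha)<R^M$.*

*(ii) If $n\ge C\alpha^{-1/3}$, then*
$$c\min\{n\alpha,\sqrt\alpha\}\le R_n^H(\alpha)-R^M\le C\min\{n\alpha,\sqrt\alpha\}.$$

Thus order $\alpha^{-1/2}$ messages are necessary and sufficient for a premium of order $\sqrt\alpha$, even when these beliefs are atomless.

**Example 1 (Two uniform buyers).** Let $m=2$, with values uniform on $[1,3)$ and projection beliefs. Then $W=7/3$, $R^M=27/16$, and $\kappa^*=1/6$. Full extraction without subsidies is possible exactly when $\alpha\ge1/4$. For small $\alpha$, the premium is about $1.12\sqrt\alpha$. In the range of Theorem 3(iii), staggered bands earn a premium asymptotic to $9n\alpha/4$, whereas common bands earn at most $(9/8+o(1))n\alpha$.

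## 6. Managerial Implications and Conclusion

*Check the threshold before considering subsidies.* Above it, free allocation on matching bids supplies all the incentives that full extraction needs. Below it, redesign cannot replace them.

*Match resolution to the strength of the bias.* Under (R) and weak projection, a coarse interface loses more through pooling than it gains from mistaken beliefs. Beyond order $\alpha^{-1/2}$ messages, refinement improves the premium by at most a constant factor.

*Count the cost of giving everyone the same bands.* In the intermediate range, that choice forfeits at least half of the attainable premium asymptotically.

The upper bounds hold in every subjective equilibrium. The constructions establish one equilibrium under known beliefs, and do not address selection, collusion, or errors in those beliefs. We do not determine the constants when $n$ is of exact order $\alpha^{-1/3}$ or $\alpha^{-1/2}$. Nor do we solve the fixed-spread smooth model of Lu and Zhang.

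## Appendix: Technical Proofs of Main Results

### Proof of Lemma 1

Compose the mechanism with the strategies, so that outcomes are functions of value profiles. Type $s$ can imitate type $v<s$. Since $x_i\le vp_i\le sp_i$ after that imitation, its projected term in (1) is nonnegative. Her own strategy has a projected term of at most $\bar\kappa s$, because payments are nonnegative. Averaging the resulting inequalities over buyers gives (2) with $K=\bar\kappa$.

Under projection, sum the equilibrium projected terms over $i$ and group them by $B=A\cup\{i\}$. For fixed $B$, every $i\in B$ evaluates the same law: members of $B$ have value $s$, and the others are drawn from $G$. Since $\sum_{i\in B}p_i\le1$, the sum is at most
$$s\sum_{k=2}^m\binom mk\omega^{k-1}=m\kappa s.\qquad\square$$

### Proof of Lemma 2

*Step 1 (properties of $U$).* The chain with $J=0$ and the monotonicity of $P$ give $0\le U(s)\le\int_a^sP$. Appending $s$ to a chain ending at $v$ gives (2) when $v\ge r_0$. For $v<r_0$, (2) is immediate.

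For $v>s$, we claim
$$U(v)\le U(s)+(v-s)P(v).\tag{5}$$
This is immediate if $v<r_0$. Otherwise take a chain ending at $v$. If $s\le v_0$, its value is at most $(v-s)P(v)$. If $v_{j-1}<s\le v_j$, compare it with the chain $v_0,\dots,v_{j-1},s$. Since $Ks\le Kv_j$, the original exceeds this truncated chain by at most $(v-s)P(v)$. This proves (5). It also shows that $U(s)-s$ is nonincreasing, so $U$ is measurable.

*Step 2 (ordinary profiles).* Let $\tau(v)=U(v)/\int_a^vP\in[0,1]$, with $\tau(v)=0$ when the denominator vanishes. The *ordinary rule* makes no sale if any reports tie. Otherwise the highest report $v$ wins with probability $\pi$, provided $v\ge r_0$. The winner pays
$$v-\tau(v)\bigl(v-\max\{r_0,Y\}\bigr),$$
where $Y$ is the highest rival report. This price lies in $[Y,v]$. The objective interim utility is $\tau(v)\int_a^vP=U(v)$.

*Step 3 (matching profiles).* Under projection, modify the rule when exactly one value is reported by two or more buyers. In that event, give the object free to a uniformly chosen member of that group.

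Under the second kernel, call a buyer reporting $v$ *matched* if a rival reports $(v+b)/2$. If exactly one buyer is matched, give her the object free. If several are, make no sale. Otherwise use the ordinary rule.

Both modifications concern objectively null events, so $P$ and $U$ are unchanged.

*Step 4 (equilibrium).* Under projection, a truthful buyer with $k\ge1$ projected rivals receives $s/(k+1)$. Under the second kernel, she is almost surely the only matched buyer whenever $k\ge1$, and receives $s$. In both cases her scaled payoff is $U(s)+Ks$.

After a report $v\ne s$, she almost surely receives no free object. If a rival is projected, that rival reports at least $s$, so an ordinary win costs at least $s$. Her scaled payoff is therefore at most $U(v)+(s-v)P(v)$. Inequalities (2) and (5) show that the deviation is unprofitable. $\square$

### Proof of Theorem 1

*Part (i).* If $\kappa\ge\kappa^*$, apply Lemma 2 with $r_0=a$ and $\pi=1$. Every summand in (3) is at most
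$$v_j\bigl[(1-v_{j-1}/b)G(v_{j-1})^{m-1}-\kappa\bigr]\le0.$$
Hence $U=0$ and revenue is $W$.

Conversely, take designs whose revenue tends to $W$. Then $\mathsf EU(S_1)\to0$ and welfare tends to $W$. The two highest values differ almost surely, so the highest-value buyer wins with probability tending to one. Thus $P\to G^{m-1}$ in $L^1$.

Along a subsequence, $U\to0$ and $P\to G^{m-1}$ on a set of full measure. For $v<s$ in that set, (2) gives $(s-v)G(v)^{m-1}\le\kappa s$. Letting $s\uparrow b$ and using continuity yields $\kappa\ge\kappa^*$.

*Part (ii).* With $r_0=a$ and $\pi=\min\{\kappa,1\}$, every summand in (3) is nonpositive. Revenue is then $\pi W$.

For the reverse inequality, $R\le W$ always holds. Take $g(s)=c/s^2$ on $[1,b)$, where $c=b/(b-1)$. Put $X=sP-U\in[0,s]$ and fix $\Lambda>1$. Inequality (2) at $v=s/\Lambda$ gives
$$X(s)/s\le P(s)-P(s/\Lambda)+1/\Lambda+\kappa\qquad(s\ge\Lambda).$$
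Integrate against $ds/s$. The two terms in $P$ cancel up to at most $\log\Lambda$, and $X(s)/s\le1$ on $[1,\Lambda]$. Therefore
$$R(\alpha)\le mc\bigl[2\log\Lambda+(\kappa+1/\Lambda)\log b\bigr].$$
Since $1-G(s)\le1/s$, we have $\mathsf E\min\{S_1,S_2\}\le2$. Bonferroni's inequality gives $W\ge mc\log b-2\binom m2$. Let $b\to\infty$ and then $\Lambda\to\infty$.

*Part (iii).* Let the band floors be $a=L_1<\dots<L_n$, with masses $q_j$ and $F_j=G(L_j)$. Define
$$T(x,y)=\sum_{k=1}^{m-1}\binom{m-1}k\frac{x^ky^{m-1-k}}{k+1}.$$
The objective probability of winning in a tie with report $j$ is $T_j=T(q_j,F_j)$. Its scaled subjective counterpart is $\hat T_j=T(q_j+\omega,F_j)$ for a buyer in band $j$. It is $\check T_j=T(q_j,F_j+\omega)$ for a buyer in a lower band, and $T_j$ for a buyer in a higher band.

We have $\hat T_j\ge T_j$ and $\hat T_j\ge\kappa F_j^{m-1}\ge F_j^{m-1}$. Also $\hat T_j\ge\omega^{m-1}/m\ge\check T_j$ once $\delta$ is small. The objective winning probability $P_j=F_j^{m-1}+T_j$ increases in $j$, and $P_{j-1}\le F_j^{m-1}$.

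Charge a band-$j$ winner $L_j$, less a discount $y_j$ if a rival shares her band. Set
$$\zeta_1=0,\qquad \zeta_j=\max_{h<j}\bigl[y_hT_h+(L_j-L_h)P_h\bigr],\qquad y_j=\zeta_j/\hat T_j.$$
Since $y_hT_h\le\zeta_h$, the recursion implies
$$\zeta_{j+1}\le\zeta_j+(L_{j+1}-L_j)P_j.\tag{6}$$
For $j\ge2$ it follows that $\zeta_j\le L_jP_{j-1}\le L_j\hat T_j$. Hence $0\le y_j\le L_j$.

Now take $s$ in band $j$. Truthful reporting yields at least $\zeta_j+(s-L_j)P_j$. A report $h<j$ yields
$$y_hT_h+(s-L_h)P_h\le\zeta_j+(s-L_j)P_h.$$
A report $h>j$ has scaled winning probability at least $P_h$, and $s\le L_h$. It therefore yields at most
$$y_h\check T_h-(L_h-s)P_h\le\zeta_h-(L_h-s)P_h\le\zeta_j+(s-L_j)P_j,$$
where the last step sums (6). So truthful reporting is an equilibrium.

The winning floor is within $\delta$ of the highest value. A discount is at most $b$ and is paid with probability at most $\binom m2\delta\max g$. $\square$

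### Proof of Theorem 2

Let $K=\kappa$ for part (i) and $K=\bar\kappa$ for part (ii). Put $h=\sqrt K$ and $P^*(s)=G(s)^{m-1}\mathbf 1(s\ge r)$. We show that the premium is $\Gamma h+o(h)$. The upper bound uses only (2), so it is uniform over designs and kernels.

*Step 1 (a family of chains).* Fix a positive Lipschitz function $\lambda$ on $[a,b]$. In Steps 1–3, error terms may depend on $\lambda$. Put $\chi(s)=\int_a^sdv/\lambda(v)$. For each $s$, define $s_j$ by $\chi(s_j)=\chi(s)-jh$ for $0\le j\le\lfloor\chi(s)/h\rfloor$. Summing (2) and using $U\ge0$ gives
$$U(s)\ge\sum_{j\ge1}\bigl[(s_{j-1}-s_j)P(s_j)-Ks_{j-1}\bigr].\tag{7}$$

Write $v^{(j)}=\chi^{-1}(\chi(v)+jh)$. A change of variables shows that the expectation of $\sum_j(s_{j-1}-s_j)P(s_j)$ under $G$ is $\int wP$, where
$$w(v)=\frac{v^{(1)}-v}{\lambda(v)}\sum_{j\ge1:\ \chi(v)+jh<\chi(b)}g(v^{(j)})\lambda(v^{(j)}).$$
We set $w=0$ when the sum is empty. The prefactor is $h+O(h^2)$. The sum, multiplied by $h$, is a Riemann sum in the coordinate $\chi$ for $1-G(v)$, with error $O(h)$. Hence $e=(1-G-w)/g$ satisfies $\|e\|_\infty=O(h)$.

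*Step 2 (removing the allocation).* By (7), revenue is at most
$$m\int(\psi+e)Pg+mK\,\mathsf E\sum_{j\ge1}s_{j-1}.$$
The first term is at most $\mathsf E\max\{0,\max_i(\psi+e)(S_i)\}$. Myerson's allocation attains this maximum pointwise unless two of $0,\psi(S_1),\dots,\psi(S_m)$ are within $2\|e\|_\infty$. That event has vanishing probability, and the shortfall on it is at most $2\|e\|_\infty$.

The first term is therefore at most $R^M+m\int eP^*g+o(h)$. Substituting the definition of $e$ bounds the premium by
$$m\,\mathsf E\Bigl[\int_a^{s}P^*-\sum_{j\ge1}(s_{j-1}-s_j)P^*(s_j)+K\sum_{j\ge1}s_{j-1}\Bigr]+o(h),\tag{8}$$
where $s$ is drawn from $G$.

*Step 3 (choosing the step lengths).* Uniformly in $s$, the last sum in (8), including its factor $K$, is $h\int_a^sv/\lambda(v)\,dv+O(h^2)$. The first two terms are the error of a lower Riemann sum. Steps below $r$ contribute nothing. The step containing $r$ contributes at most $h\lambda(r)+O(h^2)$. Steps above $r$ contribute $\frac h2\int_r^s\lambda f+O(h^2)$. Thus the limit superior of the premium divided by $h$ is at most
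$$m\Bigl[\lambda(r)+\int_a^b(1-G(v))\frac v{\lambda(v)}\,dv+\frac12\int_r^b(1-G)\lambda f\Bigr].$$

For small $\eta>0$, choose $\lambda=1/\eta$ below $r-\eta^2$, $\lambda(r)=\eta$, and $\lambda(v)=\sqrt{2v/f(v)}$ above $r+\eta^2$. Interpolate linearly in between. The region below $r+\eta^2$ and the term $\lambda(r)$ contribute $O(\eta)$. The displayed bound tends to $\Gamma$ as $\eta\to0$.

*Step 4 (attainment).* Apply Lemma 2 with $r_0=r$ and $\pi=1$. Its premium is $m\mathsf ED(S_1)$, where $D(s)=\int_a^sP^*-U(s)\ge0$. For $s>r$, (3) shows that $D(s)$ is the infimum over chains of
$$\int_r^{v_0}P^*+\sum_j\Bigl[\int_{v_{j-1}}^{v_j}(v_j-v)f(v)\,dv+Kv_j\Bigr].$$

Fix $s>r$. Take a subsequence on which $D(s)/h$ has a finite limit, and chains within $h^2$ of the infimum. Both $P^*$ and $f$ are bounded away from zero on $[r,b]$. Hence $v_0\to r$ and the largest step tends to zero.

Let $\ell_j$ be the length of step $j$, and $f_j$ the minimum of $f$ on it. Its bracket is at least
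$$\tfrac12f_j\ell_j^2+Kv_j\ge h\,\ell_j\sqrt{2v_jf_j}.$$
Convergence of Riemann sums gives $\liminf D(s)/h\ge\int_r^s\sqrt{2vf(v)}\,dv$. Fatou's lemma and Fubini's theorem show that the premium is at least $\Gamma h-o(h)$. $\square$

### Proof of Theorem 3(i)–(ii)

*Step 1 (one allowance per message).* Fix a buyer and suppress her index. Discard unused messages, and let $L_t$ be the infimum of the types using $t$. Participation gives $x\le L_tp$ at message $t$. Arguing as in Lemma 1, if $s$ uses $t$ and $L_{t'}<s$, then
$$sP_t-X_t\ge sP_{t'}-X_{t'}-Ks,\qquad K=\bar\kappa.\tag{9}$$

Let $\bar P(v)=\max\{P_t:L_t\le v\}$. This nondecreasing step function is at least the buyer's interim winning probability. Select one message for each step and relabel them so that $a=L_1<\dots<L_J$, with $J\le n$ and $\bar P=P_j$ on step $j$.

Put $u_j=L_jP_j-X_j\ge0$. Apply (9) to types that use message $j$ and approach $L_j$. This gives
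$$u_j\ge u_{j-1}+(L_j-L_{j-1})P_{j-1}-KL_j.$$
One more application of (9) shows that, for almost every $s$, her objective utility is at least
$$\int_a^s\bar P-K\sum_{j\ge2:\,L_j\le s}L_j-Ks.$$
Take expectations, use $L_j(1-G(L_j))\le\rho$, and sum over buyers. Revenue is at most
$$\mathsf E\sum_i\psi(S_i)p_i+mK\bigl[(n-1)\rho+\mu\bigr].\tag{10}$$

With common bands and projection, apply the same argument to $P_t$ and $X_t$ averaged over buyers. Lemma 1 then supplies (9) with $K=\kappa$.

*Step 2 (the pooling loss).* Put $\Phi(\xi)=\mathsf E\max\{0,\xi,\psi(S_2),\dots,\psi(S_m)\}$. Given buyer 1's message $t$ and virtual value $\xi$, expected virtual surplus is an affine function $\ell_t(\xi)\le\Phi(\xi)$.

For $s\ge r$, $\Phi'(\psi(s))=G(s)^{m-1}$. Since $\psi$ is Lipschitz and $f$ is bounded below on $[r,b]$, $\Phi$ is $\gamma$-strongly convex on $[0,b]$ for some $\gamma>0$. The subset of $[0,b]$ where $\Phi-\ell_t\le\epsilon$ therefore has length at most $\sqrt{8\epsilon/\gamma}$.

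Take $\epsilon=\gamma b^2/(32n^2)$. On a subset of $[0,b]$ of length at least $b/2$, every message loses more than $\epsilon$. The probability that $\psi(S_1)$ lies in this subset is bounded below, because $\psi$ is Lipschitz and $g$ is bounded below. Hence virtual surplus is at most $R^M-c_0/n^2$. Combine this with (10). $\square$

### Proof of Theorem 3(iii)

The upper bound follows from (4). We construct a matching design for all sufficiently small $\alpha$ along the sequence. Below, $\gamma$ denotes a positive constant that may decrease from line to line.

*Step 1 (scales).* Put $y=n\sqrt\alpha\to0$ and
$$\epsilon=\max\bigl\{y^{1/8},\ (n^3\alpha)^{-1/8},\ (\theta/\sqrt\alpha)^{1/2}\bigr\}\to0.$$
Set
$$d=\epsilon\sqrt\alpha,\qquad \Delta=\sqrt\alpha/\epsilon^2,\qquad B=\lceil1/\epsilon\rceil,\qquad w=1/(\epsilon n).$$
These definitions give
$$\alpha\ll d\ll\Delta,\quad d\Delta=\alpha/\epsilon,\quad \theta\le\epsilon d,\quad B\Delta\ll w,\quad w^2\le\epsilon^6n\alpha,\quad n\ge\epsilon^{-24}.\tag{11}$$

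*Step 2 (bands).* Let $N=m(n-1)$, and let $N_1$ be the largest multiple of $B$ not exceeding $(1-\epsilon)N$. Define nominal points $\hat c_j=r+j\Delta$ for $j\le N_1$. They occupy an interval of length $\eta=N_1\Delta=O(y/\epsilon^2)=o(1)$. Place $\hat c_{N_1+1},\dots,\hat c_N$ at equal spacings strictly between $r+\eta$ and $b$. That spacing is of order $w$.

Divide the indices $1,\dots,N_1$ into consecutive *clusters* of size $B$. For $j$ in the cluster ending at index $k$, set
$$c_j=\hat c_k-(k-j)d.$$
Set $c_j=\hat c_j$ for $N_1<j\le N$, and $c_j=\hat c_j=b$ for $j>N$. Then $0\le c_j-\hat c_j\le B\Delta$. Consecutive thresholds are at least $d$ apart, and consecutive clusters are at least $\Delta$ apart.

Message $j\in\{1,\dots,N\}$ belongs to the buyer congruent to $j$ modulo $m$. She sends it on $[c_j,c_{j+m})$, and its *rank* is $j$. Below her first threshold she sends a null message, which ranks last, never wins, and never pays. Each buyer has $n$ messages. For $j\le m$, read $j-m$ as the null message.

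*Step 3 (allocation).* Call $j$ a *gift message* if $j-m,\dots,j+m$ lie in one cluster other than the first. There are $(1-o(1))mn$ gift messages. A buyer who sends a gift message $j$ is *eligible* if some rival's rank lies in $\{j-m+1,\dots,j-1\}$.

If anyone is eligible, the eligible buyer of highest rank receives the object free. Otherwise the highest-ranked nonnull message $j$ wins with probability $\pi_j=\hat Q_j/Q_j$, at a price $z_j\in[0,c_j]$ chosen below. Here
$$Q_j=\prod_{k=1}^{m-1}G(c_{j+k}),\qquad \hat Q_j=\prod_{k=1}^{m-1}G(\hat c_{j+k}).$$
The number $Q_j$ is the objective probability that message $j$ ranks highest. We have $0\le1-\pi_j=O(B\Delta)$, and $\pi_j=1$ for $j>N_1$.

Eligibility requires two buyers in bands of width $md$ whose ranks differ by less than $m$. Its objective probability is therefore $O(Nd^2)=O(\epsilon^2n\alpha)$. Conditional on one buyer's message, it is $O(d+Nd^2)=O(d)$.

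Thus the objective winning probability of message $j$ is $P_j=\hat Q_j+O(d)$. The nominal points are at least $\Delta\gg d$ apart and exceed $r>a$. Hence
$$P_j\ge\gamma,\qquad P_j-P_{j-m}\ge\gamma\Delta\qquad(1\le j\le N).\tag{12}$$

*Step 4 (prices).* Let $X_j$ be the objective interim payment, and put $u_j=c_jP_j-X_j$. Let $D_j(s)$ be the scaled gain of the owner of message $j$ from sending $j$ rather than $j-m$. Every projected term in (1) is $O(\alpha)$.

We choose $z_j\in[0,c_j]$ in increasing order of $j$ so that $D_j(c_j)=0$. This equation is equivalent to
$$u_j=u_{j-m}+(c_j-c_{j-m})P_{j-m}-A_j,\qquad A_j=C(c_j,j)-C(c_j,j-m)=O(\alpha),\tag{13}$$
where terms belonging to a null message are zero. By (11)–(13), every message $k$ already priced satisfies $u_k\ge\gamma(c_k-c_m)$.

The quantity $D_j(c_j)$ is continuous in $z_j$. At $z_j=0$, it is at least $a\gamma\Delta-O(\alpha)>0$. At $z_j=c_j$ there are two cases.

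- If $j$ is not a gift message, it gives type $c_j$ zero, while $j-m$ gives her a nonnegative payoff.
- If $j$ is a gift message, it gives her $O(d)$. Message $j-m$ lies beyond the first cluster, so it gives her at least $u_{j-m}\ge\gamma\Delta\gg d$.

In both cases $D_j(c_j)\le0$, so a solution exists. Prices are nonnegative and never exceed the value of a type using the message.

*Step 5 (equilibrium at every value).* Uniformly in $s$ and $j$,
$$D_j(s)=(s-c_j)(P_j-P_{j-m})+O(\alpha).$$
If $|s-c_j|\ge d/2$, the first term has magnitude at least $\gamma d\Delta/2\gg\alpha$. It therefore determines the sign.

If $|s-c_j|<d/2$, every projected rival has a value at distance less than $d$ from $c_j$. No rival threshold is that close. Each projected rival thus sends the message whose band contains $c_j$, and beliefs about messages are constant on this neighborhood. There $D_j$ is affine, vanishes at $c_j$, and has slope $P_j-P_{j-m}+O(\alpha)>0$.

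So $D_j(s)$ has the sign of $s-c_j$ everywhere. Summing these adjacent comparisons shows that the prescribed message is a global best response.

*Step 6 (allowances collected).* By (13), a buyer's objective utility at $s$ is the integral of her interim winning probability up to $s$, less the sum of $A_j$ over her thresholds $c_j\le s$. Revenue is therefore
$$\mathsf E\sum_i\psi(S_i)p_i+\sum_{j=1}^N(1-G(c_j))A_j.\tag{14}$$

For $j>m$, every projected rival of type $c_j$ has rank in $\{j-m+1,\dots,j-1\}$. After sending $j-m$, the buyer can then win only by being eligible. That requires a nonprojected rival in one of $m-1$ bands of width $md$. Hence $C(c_j,j-m)=O(\alpha d)$, and this term is zero for $j\le m$. Since $C(c_j,j)\ge0$, we have $A_j\ge-O(\alpha d)$ for every $j$.

If $j$ is a gift message, any projected rival makes its sender eligible. She then receives the object unless a nonprojected rival sends a higher gift message, which has probability $O(\eta)$. Thus
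$$A_j\ge\bar\kappa c_j(1-O(\eta))-O(\alpha d).$$
All gift thresholds lie in $[r,r+\eta]$. The second term of (14) is consequently at least $(1-o(1))mn\bar\kappa\rho$.

*Step 7 (virtual surplus lost).* There are three sources of loss relative to $R^M$.

- *Ranking.* Every nonnull band has width $O(w)$, and $c_m-r=O(w)$. The highest-ranked message departs from Myerson's choice only if two values are within $O(w)$, or a value is within $O(w)$ of $r$. This has probability $O(w)$ and costs $O(w)$, because $\psi$ is Lipschitz. The expected loss is $O(w^2)=o(n\alpha)$.
- *Withholding.* This occurs only when the highest-ranked buyer's value lies in $[r,r+\eta+O(w)]$. Both the probability of that event and her virtual value are $O(\eta+w)$. The expected loss is $O(B\Delta(\eta+w)^2)=O(n\alpha\,y/\epsilon^7)+o(w^2)=o(n\alpha)$.
- *Gifts.* These occur with probability $O(\epsilon^2n\alpha)$, and virtual values are bounded.

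The first term of (14) is therefore $R^M-o(n\alpha)$. Since $\bar\kappa\sim(m-1)\alpha$, the premium is at least $(1-o(1))m(m-1)\rho n\alpha$. $\square$

### Proof of Corollary 1

By (4), the premium is at most $O(n\alpha)-c_0/n^2$. This is negative when $n^3\alpha$ is below a suitable constant, which proves (i). The same inequality and Theorem 2(ii) give the upper bound in (ii).

For the lower bound, there is an integer $k$ such that the premium is at least $\frac12m(m-1)\rho n\alpha$ whenever
$$\alpha<1/k,\qquad k\alpha^{-1/3}\le n\le\alpha^{-1/2}/k.$$
Otherwise, choosing one violation for each $k$ would give a sequence contradicting Theorem 3(iii).

For larger $n$, use a design with $\lfloor\alpha^{-1/2}/k\rfloor$ messages. This number lies in the displayed range for small $\alpha$, and its premium is at least a constant multiple of $\sqrt\alpha$. $\square$
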